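# The Lipschitz margin of sliding mode observer design for large unstable Gaussian plants

Claude

*Autonomous unpublished manuscript*

## Summary

Boundary-layer sliding mode observers (BL-SMOs) are designed by solving matrix inequalities, and a randomly generated plant of order four has been offered as evidence that these inequalities are not restrictive. In this paper, that test is analyzed for plants of large order $n$. The state matrix is Gaussian with a positive fraction of unstable modes, the matrix forming the argument of the nonlinearity is Gaussian, and the remaining matrices are polynomially conditioned. All channel dimensions are fixed.

Let $k$ be the number of sensors minus the number of unknown inputs, and suppose that $k$ lies between one and the number of nonlinear channels. The largest Lipschitz constant accepted by the inequalities is then $\exp(-(\kappa+o(1))n/k)$ with high probability. The constant $\kappa$ is explicit, and $\kappa\approx0.4487$ for a centered state matrix. A moving-horizon observer with an exact model and no further noise tolerates an inverse polynomial constant. If the disturbances and nonlinearities act only on measured coordinates, with uniformly conditioned gains, and the nonlinearity has at least two arguments, the limit for all observers is $n^{-1/(2k)+o(1)}$.

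## 1. Introduction

Fault diagnosis and attack detection require estimates of the state of a nonlinear plant whose dynamics and sensors are both disturbed. Most observers for this task come with sufficient conditions in the form of matrix inequalities. It is therefore important to know how often such conditions hold, and whether estimation remains possible when they fail.

For linear plants, the theory rests on strong detectability and a matching condition [2, 3, 4]. Chakrabarty, Buzzard, Żak, Zhu and Rundell [1] combined sliding modes with the incremental multiplier matrices of [5] to obtain a BL-SMO for nonlinear plants. Later designs include [6, 7]. To argue that their conditions are mild, the authors of [1] solve them for one randomly generated plant with four states. This raises the question of how much nonlinearity the conditions accept on a typical plant of higher order.

Two lines of work bear on this question. For a fixed plant, the admissible Lipschitz constant has been related to the distance to unobservability [8, 9] and to $H_\infty$ estimation [10]. For large networks, one-sided exponential bounds on Gramians appear in [11, 12]. The closest result known to us is that of Baggio and Zampieri [13], who express control energy exponents through the limiting eigenvalue distribution for networks driven from a single node. Here we need the exact exponent for several sensors, in the presence of unknown inputs, for a non-normal random matrix.

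Our **contributions**, under the assumptions of Section 3.1, are as follows: (i) we find the exact exponent of the Lipschitz margin of the design in [1]; (ii) to this end, we prove that $k$ Gaussian sensors divide the single-sensor Gramian exponent by exactly $k$; (iii) we show that an optimization-based observer with an exact model improves the margin from exponentially small to inverse polynomial; and (iv) for collocated plants whose nonlinearity has at least two arguments, we find the best polynomial order attainable by any observer.

Section 2 fixes notation. Section 3 states the problem and determines the margin of the design conditions. Section 4 treats general observers. Section 5 applies the results to the two nonlinearities used in [1], and Section 6 concludes. Random matrix estimates are proved in the Appendix.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $X^+$ for the pseudoinverse, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for signal and transfer function norms. For symmetric $M$, the value of its quadratic form at the stacked vector $(q,v)$ is $M[q,v]$. An event holds **with high probability** (w.h.p.) if its probability tends to one as $n\to\infty$. Implied constants never depend on $n$.

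For $s,z$ in the open right half-plane, let

$$b_z(s)=\frac{s-z}{s+\bar z},\qquad \mathcal G(s,z)=-\log|b_z(s)|\ge0 .$$

Thus $\mathcal G$ is the Green function of the half-plane. The Hardy space $H^2$ consists of the functions $h(s)=\int_{-\infty}^0\varphi(t)e^{st}dt$, with $\|h\|_2=\|\varphi\|_2$.

For distinct $z_j$, the functions $\sqrt{2\operatorname{Re}z_j}\,(s+\bar z_j)^{-1}b_{z_1}\cdots b_{z_{j-1}}$ form an orthonormal basis of the span of the $(s+\bar z_j)^{-1}$. By Cauchy–Schwarz, each $h$ in this span satisfies

$$\|h\|_\infty^2\le\|h\|_2^2\sum_j\frac{2}{\operatorname{Re}z_j},\qquad |\varphi(0)|^2=\lim_{s\to\infty}|sh(s)|^2\le\|h\|_2^2\sum_j2\operatorname{Re}z_j. \tag{1}$$

## 3. Problem Statement and Margin of the Design Conditions

### 3.1. Plant model and problem statement

Consider the plant

$$\dot x=Ax+B_ff(t,C_qx)+Gw_x,\qquad y=Cx+Dw_y, \tag{2}$$

with state $x\in\mathbb R^n$, output $y\in\mathbb R^{n_y}$, and unknown inputs $w_x\in\mathbb R^{m_x}$, $w_y\in\mathbb R^{m_y}$. Known forcing terms cancel from all error equations and are omitted. The class $\mathcal F_\gamma$ consists of the continuous maps $f:[0,\infty)\times\mathbb R^{n_q}\to\mathbb R^{n_f}$ that are $\gamma$-Lipschitz in the second argument. The observer knows $f$. The number of **spare sensors** is

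$$k=n_y-m_x-m_y .$$

**Assumption 1.** The matrix $[C\;\,D]$ has full row rank, and $[CG\;\,D]$ has full column rank.

The second requirement is the usual matching condition, and it implies $k\ge0$. Put $N=n-m_x-k$. Choose orthonormal coordinates $x=(x_1,x_a,x_b)\in\mathbb R^N\times\mathbb R^{m_x}\times\mathbb R^k$ in which

$$\{x:Cx\in\operatorname{im}D\}=\{x_a=0,\ x_b=0\},\qquad G=\begin{bmatrix}G_1\\G_a\\0\end{bmatrix},\qquad B_f=\begin{bmatrix}B_1\\B_a\\B_b\end{bmatrix}.$$

Then $G_a$ is invertible, and $x_a,x_b$ are linear functions of $y$. Let $J=G_1G_a^{-1}$.

**Assumption 2.** The dimensions other than $n$ are fixed. The matrices $B_f,G,C,D$ are deterministic, $B_b$ has full rank, and $\|B_f\|,\|J\|,\|B_b^+\|\le n^{O(1)}$.

**Assumption 3.** We have $A=\Gamma-\sigma I$ for a fixed $\sigma\in[0,1)$. The entries of $\Gamma$ and $C_q$ are independent $\mathcal N(0,1/n)$ variables.

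**Remark 1.** If $B_f,G,C,D$ also have independent $\mathcal N(0,1/n)$ entries and $k\ge0$, the rank and norm requirements hold w.h.p. Hence the fully Gaussian plant is covered by conditioning on these matrices.

We now recall the design. Let $\bar E=[I\;\,0]$, $\bar A=[A\;\,0]$ and $\bar C=[C\;\,D]$. A symmetric $M$ is an **incremental multiplier matrix** for $f$ if $M[q-q',f(t,q)-f(t,q')]\ge0$ for all $t,q,q'$. The **design conditions** ask for such an $M$, matrices $T_1,T_2$ with $T_1\bar E-T_2\bar C=I$, and $P\succ0$, $L_1$, $L_2$, $F$, $\alpha>0$ such that

$$2\bar e^\top P\big[(T_1\bar A-L_1\bar C+\alpha I)\bar e+T_1B_fv\big]+M\big[(C_q\bar E-L_2\bar C)\bar e,\,v\big]\le0\quad\text{for all }\bar e,v, \tag{3a}$$

$$G^\top T_1^\top P=F\bar C. \tag{3b}$$

The other two conditions of [1, Theorem 1] only require two scalars to be large.

**Definition 1 (Estimable plant).** A trajectory is *admissible* if $\|x(0)\|,\|w_x\|_\infty,\|w_y\|_\infty\le1$. The plant is **estimable** if for each $\varepsilon>0$ there are a causal map $y\mapsto\hat x$ and a time $T$ such that $\|x(t)-\hat x(t)\|\le\varepsilon$ for all $t\ge T$ on every admissible trajectory.

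**Definition 2 (Margins).** The **design margin** $\gamma_{\rm des}$ is the supremum of the $\gamma>0$ such that (3) is solvable for each $f\in\mathcal F_\gamma$. The **optimal margin** $\gamma_{\rm opt}$ is the supremum of the $\gamma>0$ such that (2) is estimable for each $f\in\mathcal F_\gamma$. An empty supremum is zero.

The error bound in the proof of [1, Theorem 1] gives $\gamma_{\rm des}\le\gamma_{\rm opt}$.

### 3.2. Objective and overview

Our **objective** is to compare the two margins as $n\to\infty$. We first eliminate the unknown inputs. We then show that, up to polynomial factors, $\gamma_{\rm des}$ equals the smallest output norm of an unstable motion that reaches unit size. The exponent of this norm involves the constant

$$\kappa=\max_{\operatorname{Re}s>0}g(s),\qquad g(s)=\frac1\pi\int_{\Omega}\mathcal G(s,z)\,d^2z,\qquad \Omega=\{|z+\sigma|\le1,\ \operatorname{Re}z>0\}. \tag{4}$$

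The function $g$ is positive and continuous. It vanishes on the imaginary axis and at infinity, and it is harmonic outside $\Omega$. Hence its maximum is attained at some $s_*\in\Omega$. For $\sigma=0$, Appendix B gives

$$\kappa=\max_{0\le x\le1}\left\{\frac2\pi\int_0^x\Big[1+\big(t+t^{-1}\big)\arctan t\Big]dt-x^2\right\}\approx0.4487. \tag{5}$$

### 3.3. Reduced formulation

Partition $A$ according to $(x_1,x_a,x_b)$, and define

$$\tilde A=A_{11}-JA_{a1},\qquad \tilde B=B_1-JB_a,\qquad \tilde C=A_{b1},\qquad \tilde D=B_b .$$

Let $\tilde H$ consist of the first $N$ columns of $C_q$. With $\xi=x_1-Jx_a$, the plant gives

$$\dot\xi=\tilde A\xi+\tilde Bf+K_1y,\qquad \dot x_b=\tilde C\xi+\tilde Df+K_2y,\qquad C_qx=\tilde H\xi+K_3y \tag{6}$$

for known matrices $K_i$. By orthogonal invariance, $\tilde A,\tilde C,\tilde H$ are independent, and the last two have independent $\mathcal N(0,1/n)$ entries.

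We call a pair of signals $(\xi,v)$ **invisible** if

$$\dot\xi=\tilde A\xi+\tilde Bv,\qquad \tilde C\xi+\tilde Dv=0 .$$

For such a pair, set

$$x=(\xi,0,0),\qquad w_x=-G_a^{-1}(A_{a1}\xi+B_av),\qquad w_y=-D^+Cx. \tag{7}$$

Then $\dot x=Ax+B_fv+Gw_x$ and $y=0$. The next two lemmas are dissipativity arguments of a standard kind, adapted to (3).

**Lemma 1.** *(i) If (3) holds, every square integrable invisible pair on $(-\infty,0]$ with $\xi(0)\neq0$ satisfies $\int_{-\infty}^0M[\tilde H\xi,v]\,dt<0$.*

*(ii) If an unbounded invisible pair on $[0,\infty)$ satisfies $v=\Delta\tilde H\xi$ for a constant real matrix $\Delta$, then the plant with $f=\Delta q$ is not estimable.*

*Proof.* (i) Let $\bar e=(x,w_y)$ be given by (7). Since $\bar C\bar e\equiv0$,

$$\dot{\bar e}=T_1\bar E\dot{\bar e}=T_1(\bar A\bar e+B_fv+Gw_x).$$

By (3b), $\bar e^\top PT_1G=0$. Hence (3a) gives $\frac d{dt}\bar e^\top P\bar e+M[\tilde H\xi,v]\le0$. Integrate, using $\bar e(t)\to0$ as $t\to-\infty$.

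(ii) Choose $t_j\to\infty$ with $\|\xi(t_j)\|=\max_{[0,t_j]}\|\xi\|$. Scale (7) by $\pm c/\|\xi(t_j)\|$, and switch the inputs off after $t_j$. For a small $c$ independent of $j$, both trajectories are admissible. They have zero output up to time $t_j$, when their states are $2c$ apart. ∎

**Lemma 2.** *Suppose that $\tilde A-L\tilde C$ is Hurwitz and that*

$$\gamma\,\big\|\tilde H(sI-\tilde A+L\tilde C)^{-1}(\tilde B-L\tilde D)\big\|_\infty<1 .$$

*Then (3) is solvable with $M=\operatorname{diag}(\gamma^2I,-I)$.*

*Proof.* The bounded real lemma gives $\tilde P\succ0$ such that

$$2\xi^\top\tilde P\big[(\tilde A-L\tilde C)\xi+(\tilde B-L\tilde D)v\big]+M[\tilde H\xi,v] \tag{8}$$

is negative definite in $(\xi,v)$. Put $S=[I\;\;{-J}\;\;{-L}]$ and

$$T_1=\begin{bmatrix}I\\-D^+C\end{bmatrix},\qquad T_2=\begin{bmatrix}0\\-D^+\end{bmatrix},\qquad P=\bar E^\top S^\top\tilde PS\bar E+\bar C^\top\bar C. \tag{9}$$

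The elements of $\ker\bar C$ are the vectors $(x,w_y)$ of (7), and for them $S\bar E\bar e=\xi$. Thus $P\succ0$. Since $\bar ET_1=I$ and $SG=0$, condition (3b) holds with $F=(\bar CT_1G)^\top$.

Take $L_2=0$, and for the moment $\alpha=0$. For $\bar e\in\ker\bar C$, the left side of (3a) equals (8). By Finsler's lemma, it is negative definite on the whole space when $L_1=cP^{-1}\bar C^\top$ with $c$ large. It remains so for small $\alpha>0$. ∎

### 3.4. Output energy of the unstable modes

We require the following spectral estimates, which are proved in Appendix A.

**Lemma 3.** *Let $X=A_{11}+E$, where $E$ is real, independent of $A_{11}$, of bounded rank, and $\|E\|\le n^{O(1)}$ w.h.p. Let $z_j$ be the eigenvalues of $X$ and $\Pi_j$ its spectral projectors.*

1. *W.h.p. the eigenvalues are simple, and $|z_i-z_j|^{-1}$ (for $i\ne j$), $|\operatorname{Re}z_j|^{-1}$ and $\|\Pi_j\|$ are all at most $n^{O(1)}$. In particular, the resolvent has norm at most $n^{O(1)}$ on the imaginary axis.*
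2. *The empirical eigenvalue distribution converges in probability to the uniform law on $|z+\sigma|\le1$.*
3. *For each $\varepsilon>0$, w.h.p. $\max_j\sum_{i\ne j}\mathcal G(z_j,z_i)\le(\kappa+\varepsilon)n$, where $i,j$ range over the unstable eigenvalues.*

Let $\mathcal U$ be the unstable subspace of $\tilde A$, and define

$$\lambda=\min\left\{\Big(\int_{-\infty}^0\|\tilde Ce^{\tilde At}\xi_0\|^2dt\Big)^{1/2}:\ \xi_0\in\mathcal U,\ \|\xi_0\|=1\right\}. \tag{10}$$

The minimum is the same over real and complex vectors. The next proposition is the main step of the paper.

**Proposition 1.** *Under Assumptions 1–3, if $k\ge1$, then $n^{-1}\log\lambda\to-\kappa/k$ in probability.*

*Proof.* Condition on $\tilde A$, to which Lemma 3 applies. Let $z_1,\dots,z_m$ be its unstable eigenvalues, in an order depending only on $\tilde A$, with unit eigenvectors $r_j$. Put

$$c_j=\tilde Cr_j,\qquad \psi_j(t)=c_je^{z_jt}\quad(t\le0),\qquad \mathcal G_{ij}=\mathcal G(z_i,z_j).$$

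Almost surely all $c_j$ are nonzero. For an index set $\mathcal I$ not containing $j$, let $d(j,\mathcal I)$ be the $L_2$ distance from $\psi_j$ to the span of $\{\psi_i:i\in\mathcal I\}$.

A unit vector $\sum a_ir_i$ has a coefficient of modulus at least $1/n$. A vector $\sum a_ir_i$ with $a_j=1$ has norm at least $1/\|\Pi_j\|$. Therefore, for every $j$ and $\mathcal I$,

$$n^{-1}\min_l d\big(l,\{i:i\ne l\}\big)\le\lambda\le\|\Pi_j\|\,d(j,\mathcal I). \tag{11}$$

*Step 1: a formula for the distances.* We use Blaschke–Potapov products, whose role in multi-input controllability is classical; see [14]. By duality, $d(j,\mathcal I)$ is the maximum of $|h(z_j)c_j|$ over unit row vectors $h$ with entries in $H^2$ that satisfy $h(z_i)c_i=0$ for $i\in\mathcal I$.

Start with $\Theta=I_k$. For each $i\in\mathcal I$ in turn, let $Q_i$ be the orthogonal projector onto $\Theta(z_i)c_i$, and replace $\Theta$ by $(I-Q_i+b_{z_i}Q_i)\Theta$. Call the result $\Theta_{\mathcal I}$. Each factor is unitary on the imaginary axis. A function $h'\Theta$ meets the new constraint exactly when $h'(z_i)Q_i=0$, that is, when $h'$ is divisible on the right by the new factor.

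By induction, the constrained functions are $h=h'\Theta_{\mathcal I}$, with $\|h'\|_2=\|h\|_2$. Hence

$$d(j,\mathcal I)=\frac{\|\Theta_{\mathcal I}(z_j)c_j\|}{\sqrt{2\operatorname{Re}z_j}},\qquad \det\Theta_{\mathcal I}=\prod_{i\in\mathcal I}b_{z_i}. \tag{12}$$

*Step 2: a lower bound for each distance.* We claim that there is a constant $b$ such that, w.h.p.,

$$d(j,\mathcal I)\ge n^{-b}\exp\Big(-\frac1k\sum_{i\in\mathcal I}\mathcal G_{ij}\Big) \tag{13}$$

for all $j$, both with $\mathcal I=\{i:i<j\}$ and with $\mathcal I=\{i:i\neq j\}$.

Let $\mathcal I'$ be $\mathcal I$ without the index of $\bar z_j$. Let $\mathcal R$ be the real invariant subspace belonging to all eigenvalues other than $z_j,\bar z_j$, and condition on $\tilde C|_{\mathcal R}$. This fixes $\Theta_{\mathcal I'}(z_j)$ and a top right singular vector $a$ of this matrix.

The distance from $r_j$ to the complexification of $\mathcal R$ is at least $1/\|\Pi_j\|$. Thus the real or the imaginary part of $a^*c_j$ is conditionally Gaussian with variance at least $1/(2n\|\Pi_j\|^2)$. It follows that $|a^*c_j|\ge n^{-O(1)}$ with probability at least $1-n^{-2}$. On this event,

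$$\|\Theta_{\mathcal I'}(z_j)c_j\|\ge n^{-O(1)}\|\Theta_{\mathcal I'}(z_j)\|\ge n^{-O(1)}|\det\Theta_{\mathcal I'}(z_j)|^{1/k}.$$

If the index of $\bar z_j$ belongs to $\mathcal I$, append its factor last. This multiplies the left side by at least $|b_{\bar z_j}(z_j)|\ge n^{-O(1)}$. Formula (12) and a union bound prove (13).

Combining (11), (13) and Lemma 3(3), we get $\lambda\ge n^{-O(1)}e^{-(\kappa+\varepsilon)n/k}$ w.h.p.

*Step 3: an upper bound for the product of the distances.* Let $d_j=d(j,\{i:i<j\})$, so that $\prod_jd_j=\|\psi_1\wedge\dots\wedge\psi_m\|$. For an index set $\mathcal I$, let $\mathcal E(\mathcal I)$ be the sum of $\mathcal G_{ij}$ over the pairs $i<j$ in $\mathcal I$. Write $\mathcal E$ for its value on the full set.

Expand each $c_j$ in the standard basis of $\mathbb C^k$. The wedge product becomes a sum of $k^m$ terms, indexed by the partitions $(\mathcal I_1,\dots,\mathcal I_k)$ of the indices. By Cauchy's determinant formula, the functions $e^{z_jt}$, $j\in\mathcal I$, have Gram determinant $e^{-2\mathcal E(\mathcal I)}\prod_{j\in\mathcal I}(2\operatorname{Re}z_j)^{-1}$. Since $\|\tilde C\|\le2$ w.h.p.,

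$$\sum_j\log d_j\le O(n\log n)-\min_{(\mathcal I_l)}\sum_{l=1}^k\mathcal E(\mathcal I_l).$$

Place uniform probability measures on circles of radius $\varrho=n^{-O(1)}$ about the $z_j$, bounding disjoint discs in the half-plane. Their matrix $K$ of mutual Green energies is positive semidefinite. By the mean value property, $K_{ij}=\mathcal G_{ij}$ for $i\ne j$, and $K_{jj}=\log(2\operatorname{Re}z_j/\varrho)=O(\log n)$. Convexity gives

$$\sum_l\mathbf 1_{\mathcal I_l}^\top K\mathbf 1_{\mathcal I_l}\ge k^{-1}\mathbf 1^\top K\mathbf 1 .$$

Removing the diagonal terms, we obtain

$$\sum_j\log d_j\le-\mathcal E/k+O(n\log n). \tag{14}$$

*Step 4: the lower bound is attained near $s_*$.* By (13), the numbers

$$\log d_j+\frac1k\sum_{i<j}\mathcal G_{ij}+b\log n$$

are nonnegative. By (14), their sum is $O(n\log n)$.

Fix a small $\delta>0$, and choose the order so that the eigenvalues within $\delta$ of $s_*$ come last. By Lemma 3(2), there are at least $c_\delta n$ of them, with $c_\delta>0$. For one of them, the displayed number is therefore $O_\delta(\log n)$.

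For this index $j$, the sum over $i<j$ includes every unstable eigenvalue with $|z_i-s_*|>2\delta$. Lemma 3(2), the continuity of $g$ and the local integrability of $\mathcal G$ show that this sum is at least $(\kappa-\varepsilon)n$ w.h.p., provided $\delta$ is small. Hence (11) gives $\lambda\le n^{O_\delta(1)}e^{-(\kappa-\varepsilon)n/k}$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### 3.5. Exact exponent of the design margin

A small signal in the nonlinear channel can hide the minimizing motion of (10) completely.

**Lemma 4.** *Under Assumptions 1–3, let $1\le k\le n_f$. W.h.p. there is a bounded, square integrable invisible pair on $(-\infty,0]$ with*

$$\|\xi(0)\|\ge\tfrac12,\qquad \|\tilde H\xi\|_2\ge n^{-O(1)},\qquad \|v\|_2+\|v\|_\infty\le n^{O(1)}\lambda .$$

*Proof.* Here $\tilde D\tilde D^+=I$, and Lemma 3 applies to $Z=\tilde A-\tilde B\tilde D^+\tilde C$. Let $\xi_0$ attain (10). Put $y_0(t)=\tilde Ce^{\tilde At}\xi_0$ for $t\le0$, and $y_0(t)=0$ for $t>0$.

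Let $\zeta$ be the solution in $L_2(\mathbb R)$ of $\dot\zeta=Z\zeta+\tilde B\tilde D^+y_0$. The resolvent bound shows that $\|\zeta\|_2$ and $\|\dot\zeta\|_2$, and hence $\|\zeta(0)\|$, are at most $n^{O(1)}\lambda$.

For $t\le0$, set $\xi=e^{\tilde At}\xi_0-\zeta$ and $v=-\tilde D^+\tilde C\xi$. Then $\dot\xi=Z\xi$, the pair is invisible, and $\|v\|_2\le n^{O(1)}\lambda$. The second inequality of (1), applied to time shifts of $v$, gives the same bound for $\|v\|_\infty$.

By Proposition 1, $\|\xi(0)\|\ge1/2$ w.h.p., and so $\|\xi\|_2^2\ge1/(8\|Z\|)$. Thus $\int\xi\xi^\top dt$ has an eigenvalue at least $n^{-O(1)}$. Its unit eigenvector is independent of $\tilde H$, so its image under $\tilde H$ has norm at least $1/n$ w.h.p. This gives the bound on $\|\tilde H\xi\|_2$. ∎

We can now state the main result of this section.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

1. *If $k=0$, then $\gamma_{\rm des}=\gamma_{\rm opt}=0$ w.h.p.*
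2. *If $1\le k\le n_f$, then*
$$\frac1n\log\gamma_{\rm des}\longrightarrow-\frac\kappa k\quad\text{in probability.}$$
3. *If $k>n_f$, then $\gamma_{\rm des}=\infty$ almost surely.*

*Proof.* (1) W.h.p. $\tilde A$ has an unstable eigenvalue. Apply Lemma 1(ii) with $\Delta=0$.

(2) Take $f(t,q)=\Delta(t)q$, where $\Delta(\cdot)$ is a continuous curve dense in the ball $\|\Delta\|\le\gamma$. Every multiplier matrix of this $f$ is nonnegative on the cone $\|v\|\le\gamma\|q\|$. By the S-lemma, $M\succeq\tau\operatorname{diag}(\gamma^2I,-I)$ for some $\tau\ge0$. If (3) holds, Lemma 1(i) gives $\gamma\|\tilde H\xi\|_2<\|v\|_2$ for the pair of Lemma 4. Hence $\gamma_{\rm des}\le n^{O(1)}\lambda$.

For the reverse inequality, let the columns of $U$ be an orthonormal basis of $\mathcal U$. Put $A_+=U^\top\tilde AU$ and $C_+=\tilde CU$. Let $W$ solve $A_+^\top W+WA_+=C_+^\top C_+$, so that its least eigenvalue is $\lambda^2$. Choose

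$$L=UW^{-1}C_+^\top .$$

The matrix $\tilde A-L\tilde C$ acts on $\mathcal U$ as $A_c=-W^{-1}A_+^\top W$, and it agrees with $\tilde A$ on the quotient by $\mathcal U$. Hence it is Hurwitz.

The controllability Gramian of $(A_c,W^{-1}C_+^\top)$ is $W^{-1}$. Therefore $Y(s)=(sI-\tilde A+L\tilde C)^{-1}L$ satisfies $\|Y\|_2^2=\operatorname{tr}W^{-1}\le n/\lambda^2$. Its poles are simple and lie among the $-\bar z_j$, so (1) gives $\|Y\|_\infty\le n^{O(1)}/\lambda$. With $R=(sI-\tilde A)^{-1}$,

$$(sI-\tilde A+L\tilde C)^{-1}(\tilde B-L\tilde D)=R\tilde B-Y(\tilde CR\tilde B+\tilde D).$$

On the imaginary axis this has norm at most $n^{O(1)}/\lambda$. Lemma 2 yields $\gamma_{\rm des}\ge n^{-O(1)}\lambda$, and Proposition 1 completes this part.

(3) Now $\tilde D^+\tilde D=I$. The pair $\big(\tilde A-\tilde B\tilde D^+\tilde C,\ (I-\tilde D\tilde D^+)\tilde C\big)$ is almost surely observable, since its second matrix is nonzero and its first has a density given $\tilde C$. So some $L=\tilde B\tilde D^++L'(I-\tilde D\tilde D^+)$ makes $\tilde A-L\tilde C$ Hurwitz. As $L\tilde D=\tilde B$, Lemma 2 applies for every $\gamma$. ∎

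**Remark 2.** In case (3), there are enough sensors to decouple $f$ as one more unknown input. Thus, for a fixed Lipschitz constant and large $n$, the design succeeds w.h.p. only when no knowledge of $f$ is needed. No choice of $T_1$, $M$ or the innovation gain $L_2$ improves the exponent in case (2).

## 4. Improving the Margin with a Moving-Horizon Observer

### 4.1. An inverse polynomial margin

A **mode** is a complex triple $(s,\xi,v)$ with $\operatorname{Re}s\ge0$ and $\xi\ne0$ such that $(e^{st}\xi,e^{st}v)$ is invisible. Consider the condition

$$\|v\|>\gamma\|\tilde H\xi\|\quad\text{for every mode.} \tag{15}$$

This is a structured form of the distance conditions in [8, 9]. It tests single exponentials, whereas Lemma 1(i) shows that (3) also tests their superpositions. This difference is the source of the improvement.

**Lemma 5.** *Let $\phi(T)$ be the supremum of $\|\xi(T)\|$ over invisible pairs on $[0,T]$ with $\|\xi(0)\|\le1$ and $\|v(t)\|\le\gamma\|\tilde H\xi(t)\|$. If (15) holds, then $\phi(T)\to0$.*

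*Proof.* Constants in this proof may depend on the plant. The pairs in question satisfy $\|\dot\xi\|\le\Lambda\|\xi\|$ for some $\Lambda$. Hence $\phi$ is locally bounded and submultiplicative, and it suffices to find $T$ with $\phi(T)<1$.

Suppose there is none. Then $\omega=\lim T^{-1}\log\phi(T)\ge0$, and $\phi_0(T)=e^{-\omega T}\phi(T)$ is at least one and grows subexponentially.

There is a constant $K$ such that

$$K^{-1}\|\xi\|^2\le\|v\|^2-\gamma^2\|\tilde H\xi\|^2+K\|s\xi-\tilde A\xi-\tilde Bv\|^2 \tag{16}$$

whenever $\operatorname{Re}s=\omega$ and $\tilde C\xi+\tilde Dv=0$. Otherwise, take violations with $K\to\infty$ and $\|\xi\|=1$. Then $v$ stays bounded, the residual tends to zero, and so $s$ stays bounded. A limit point contradicts (15).

Take a nonzero pair on $[0,T]$ and put $a(t)=e^{-\omega t}\|\xi(t)\|$, so that $\log a$ is Lipschitz. Given $0\le t_1<t_2\le T$, multiply the pair by $e^{-\omega t}\chi(t)$, where $\chi(t)=\max\{0,\min(1,t-t_1,t_2-t)\}$. Parseval's identity and (16) give $\int\chi^2a^2\le K^2\int\dot\chi^2a^2$. Consequently,

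$$\int_{t_1}^{t_2}a^2\,dt\le K'\big(a(t_1)^2+a(t_2)^2\big).$$

Let $t_0$ minimize $a$ on $[0,T]$. Then $|\int_{t_0}^ta^2|\le2K'a(t)^2$ for all $t$. Integrating this differential inequality on each side of $t_0$ gives

$$a(t)\ge c\,e^{c|t-t_0|}a(t_0),$$

with $c>0$ independent of the pair and of $T$.

At $t=T$, this says $ce^{c(T-t_0)}\le\phi_0(T-t_0)$, so $T-t_0$ is bounded. At $t=0$, it then gives $a(T)\le K''e^{-cT}a(0)$. Thus $\phi_0(T)\to0$, a contradiction. ∎

The **moving-horizon observer** follows the principle of [15]. Fix $T$ with $\phi(T)\le1/4$, and start from $\hat\xi(0)=0$. Between the times $jT$, integrate the first equation of (6), evaluating $f$ at the estimate. At each time $jT$, $j\ge1$, update as follows.

1. Form the set of values at time $(j-1)T$ whose solutions satisfy all of (6) on $[(j-1)T,jT]$ with the measured $y$. This set is closed and contains the true value.
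2. Select an element nearest to $\hat\xi((j-1)T)$.
3. Reset $\hat\xi(jT)$ to the endpoint of the selected solution.

Finally, put $\hat x=(\hat\xi+Jx_a,x_a,x_b)$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $k\ge1$. There is a constant $b$ such that, w.h.p., (15) holds with $\gamma=n^{-b}$. Whenever (15) holds, the error of the moving-horizon observer tends to zero exponentially for every $f\in\mathcal F_\gamma$, uniformly in the unknown inputs and in bounded initial states. In particular, $\gamma_{\rm opt}\ge n^{-b}$ w.h.p.*

*Proof.* Let $e_j$ be the norm of the error just after the reset at $jT$. The selected value is within $2e_{j-1}$ of the true one. The difference of the two solutions, together with the difference of the values of $f$, is a pair of the kind in Lemma 5. Hence $e_j\le2\phi(T)e_{j-1}\le e_{j-1}/2$. Between resets, the error grows by at most a fixed factor.

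It remains to verify (15). W.h.p. every unit eigenvector $r_j$ of $\tilde A$ satisfies $\|\tilde Cr_j\|\ge n^{-2}$, because each fails with probability $O(n^{-3/2})$. Take a mode, and let $z_j$ be the eigenvalue nearest to $s$. For $i\ne j$,

$$\Pi_i\xi=(s-z_i)^{-1}\Pi_i\tilde Bv,\qquad |s-z_i|\ge|z_i-z_j|/2 .$$

Lemma 3(1) gives $\|\xi-\Pi_j\xi\|\le n^{O(1)}\|v\|$. Since $\tilde C\xi=-\tilde Dv$, also

$$n^{-2}\|\Pi_j\xi\|\le\|\tilde C\Pi_j\xi\|\le n^{O(1)}\|v\| .$$

Thus $\|\xi\|\le n^{O(1)}\|v\|$. As $\|\tilde H\|\le2$ w.h.p., (15) follows. ∎

**Remark 3.** The unknown inputs are recovered as well. The error of $\hat w_y=D^+(y-C\hat x)$ tends to zero. For a smooth window $h_\beta$ as in [1, Section 4], the signal

$$G^+\big[\dot h_\beta*\hat x-h_\beta*(A\hat x+B_ff(\cdot,C_q\hat x))\big]$$

differs from $h_\beta*w_x$ by a term that tends to zero.

**Remark 4.** Exact knowledge of $f$ matters. Let $1\le k\le n_f$, and suppose that the nominal model $f=0$ has an unknown additive error of amplitude at most $\nu$. Shift the pair of Lemma 4 to end at any given time, and scale it by both signs so that $\|v\|_\infty=\nu$. For sufficiently small $\nu$, this gives two admissible trajectories with zero output. Hence, w.h.p., every estimator has worst-case error at least $\nu e^{(\kappa/k-o(1))n}$.

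### 4.2. The optimal margin for collocated plants

Call the plant **collocated** if $B_1=0$, $G_1=0$, and $\|B_b\|,\|B_b^+\|=O(1)$. An example is a Gaussian network whose nonlinearities and disturbances enter measured nodes with fixed gains. For such plants, we show that a polynomial loss is unavoidable and find its order.

We use two published facts about the real Gaussian matrix $A_{11}$.

* **Real Schur form** [16]. Condition on the spectrum, and order it with conjugates adjacent. The matrix is orthogonally similar to a block triangular matrix whose entries above the diagonal blocks are independent $\mathcal N(0,1/n)$. The block of $\mu\pm i\omega$ is $\begin{bmatrix}\mu&p\\-p'&\mu\end{bmatrix}$ with $pp'=\omega^2$. The variable $t=|p-p'|$ has density proportional to $t(t^2+4\omega^2)^{-1/2}e^{-nt^2/2}$.
* **Local circular law** [17]. For each $\varepsilon>0$, w.h.p. every disc of radius $n^{-1/2+\varepsilon}$ contains at most $n^{3\varepsilon}$ eigenvalues.

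**Theorem 3.** *Suppose that Assumptions 1–3 hold, the plant is collocated, and $1\le k\le n_f$. For every $\varepsilon>0$, w.h.p. $\gamma_{\rm opt}\ge n^{-1/(2k)-\varepsilon}$. If in addition $n_q\ge2$, then*

$$\frac{\log\gamma_{\rm opt}}{\log n}\longrightarrow-\frac1{2k}\quad\text{in probability.}$$

*Proof.* Here $\tilde A=A_{11}$ and $\tilde B=0$. Fix a small $\varepsilon>0$, put $\ell=n^{-1/2+\varepsilon}$, and call an eigenvalue *regular* if $|\operatorname{Im}z|\ge\ell$.

The variable $t$ is stochastically dominated by one with density proportional to $te^{-nt^2/2}$. Take a union bound over the $O(n^2)$ choices of the first two Schur blocks. W.h.p., for every choice, their parameters $t$ and their coupling block are $O(n^{-1/2}\log n)=o(\ell)$. This has two consequences.

* The block of a regular eigenvalue is within $o(\ell)$ of a normal block with the same eigenvalues. So the real and imaginary parts of its eigenvector are asymptotically orthogonal and of equal length.
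* Two regular eigenvalues in the upper half-plane at distance at least $\ell$ have asymptotically orthogonal real invariant planes. Indeed, the resolvent of the first block at the second eigenvalue is $O(1/\ell)$, while the coupling is $o(\ell)$.

*Lower bound.* By the local law, $O(n^{1/2+2\varepsilon})$ eigenvalues are not regular. Given $\tilde A$, the probability that $\sqrt n\|\tilde Cr_j\|\le\theta$ is $O(\theta^{2k})$ for a regular eigenvalue and $O(\theta^k)$ for any eigenvalue. For $\theta=n^{-1/(2k)-3\varepsilon}$, these probabilities sum to

$$O\big(n\theta^{2k}+n^{1/2+2\varepsilon}\theta^k\big)=o(1).$$

Also, w.h.p. $\sqrt n\|\tilde Hr_j\|\le\log n$ for all $j$. In every mode, $\xi$ is an eigenvector of $\tilde A$ and $\|v\|\ge\|\tilde C\xi\|/\|\tilde D\|$. Hence (15) holds with $\gamma=n^{-1/(2k)-4\varepsilon}$, and Theorem 2 applies.

*Upper bound.* By Lemma 3(2) and the local law, we can select at least $cn^{1-3\varepsilon}$ unstable regular eigenvalues in the upper half-plane, at mutual distance at least $\ell$. Let $U_j$ be orthonormal bases of their real invariant planes.

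Given $\tilde A$, each $\sqrt n\,\tilde CU_j$ is a standard Gaussian $k\times2$ matrix. Near the origin, the joint density of any two is $1+o(1)$ times the product of their densities, uniformly in the pair. Count those of norm at most $n^{-1/(2k)+2\varepsilon}$. The count has mean at least $c'n^{(4k-3)\varepsilon}\to\infty$, and its variance is negligible compared with its squared mean. So w.h.p. such an index $j$ exists.

Choose it independently of $\tilde H$. Since $n_q\ge2$, the least singular value of $\sqrt n\,\tilde HU_j$ is at least $n^{-\varepsilon}$ w.h.p. The real matrix

$$\Delta=-\tilde D^+\tilde CU_j(\tilde HU_j)^+$$

then has norm $O(n^{-1/(2k)+3\varepsilon})$. Every nonzero solution of $\dot\xi=\tilde A\xi$ in the selected plane is unbounded, and it is invisible with $v=\Delta\tilde H\xi$. Lemma 1(ii) gives $\gamma_{\rm opt}\le\|\Delta\|$. Since $\varepsilon$ is arbitrary, both assertions follow. ∎

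## 5. Examples

We apply the results to the two scalar nonlinearities of [1, Section 5]. Throughout, Assumptions 1–3 hold with $\sigma=0$ and $n_f=n_q=1$.

### 5.1. Example 1

Let $f(q)=\gamma\cos q$ and $k=1$, which is the sensor count of the first example of [1]. The difference quotients of $f$ fill $(-\gamma,\gamma)$. So $f$ has the same multiplier matrices as the function used in the proof of Theorem 1(2).

The largest amplitude accepted by (3) is therefore $e^{-(\kappa+o(1))n}$, where $e^{-\kappa}\approx0.64$. On a collocated plant, the moving-horizon observer accepts amplitude $n^{-1/2-\varepsilon}$ w.h.p.

### 5.2. Example 2

Let $f(q)=q|q|$, the nonlinearity of the randomly generated plant in [1]. That plant has $k=0$.

**Proposition 2.** *For this nonlinearity, (3) is w.h.p. unsolvable if $k\le1$, and almost surely solvable if $k\ge2$.*

*Proof.* The difference quotients fill $(0,\infty)$. By the S-lemma, every multiplier matrix satisfies $M[q,v]\ge2\tau qv$ for some $\tau\ge0$. If $k=0$, an unstable motion with $v=0$ contradicts Lemma 1(i).

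Let $k=1$, and suppose that (3) holds. The square integrable invisible pairs on $(-\infty,0]$ are spanned by the modes at the unstable eigenvalues $z_j$ of the matrix $Z$ in Lemma 4. By Theorem 2, each mode has $v\ne0$ and $|\tilde H\xi|\le n^{O(1)}|v|$. Hence $\mathcal T:v\mapsto\tilde H\xi$ is a well-defined operator on the span of the $e^{z_jt}$, with eigenvalues of modulus at most $n^{O(1)}$.

Lemma 1(i), applied to real and imaginary parts, gives $\mathcal T+\mathcal T^*\preceq0$. In an orthonormal Schur basis, this implies $|\mathcal T_{ij}|^2\le4|\mathcal T_{ii}||\mathcal T_{jj}|$. Thus $\|\mathcal T\|\le n^{O(1)}$, which contradicts Lemma 4 and Proposition 1.

Let $k\ge2$. Take the gain $L$ from Theorem 1(3), with a strict Lyapunov matrix $\tilde P$ for $\tilde A-L\tilde C$. Add $\tau\tilde P^{-1}\tilde H^\top\tilde D^+$ to $L$. For small $\tau>0$ the Lyapunov inequality persists, and $\tilde P(\tilde B-L\tilde D)=-\tau\tilde H^\top$.

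Use (9) and $M[q,v]=2\tau qv$. The coefficient of $v$ in (3a) vanishes on $\ker\bar C$, so a suitable $L_2$ makes it vanish identically. Choose $F$, $L_1$ and $\alpha$ as in Lemma 2. ∎

## 6. Conclusions

For large Gaussian plants with a positive fraction of unstable modes and $1\le k\le n_f$ spare sensors, the BL-SMO design conditions accept only an exponentially small Lipschitz constant, with exact exponent $\kappa/k$. With an exact model, this margin can be improved by a factor of at least $e^{(\kappa/k-o(1))n}$. For collocated plants with $n_q\ge2$, the improvement ends at $n^{-1/(2k)+o(1)}$.

These results are asymptotic and do not cover $\sigma\ge1$. Theorem 1(2) concerns the design conditions, and does not assert that every BL-SMO violating them diverges. The moving-horizon observer solves a generally nonconvex problem at each reset. The exact order of $\gamma_{\rm opt}$ for $n_q=1$, or without collocation, is not determined here.

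## Appendix A. Proof of Lemma 3

Condition on $E$. W.h.p. $\|X\|\le n^{O(1)}$, and all but $O(1)$ singular values of $X$ are at most 4.

### A.1. A moment bound

For $s\in\mathbb C$, let $\varpi_p(s)$ be the product of the $p$ largest singular values of $R(s)=(sI-X)^{-1}$. We claim that

$$\mathbb E\,\varpi_p(s)^{1/2}\le(Kn/p)^{2p} \tag{17}$$

for an absolute constant $K$.

The number $\varpi_p^2$ is at most the sum of the $p\times p$ principal minors of $RR^*$. By Jacobi's identity, the minor indexed by $\mathcal I$ equals $\prod_{l=1}^p\delta_l^{-2}$. Here the $\delta_l$ are the Gram–Schmidt distances of the columns of $sI-X$ in $\mathcal I$, processed after all other columns. They are labeled so that $\delta_l$ is a distance to a subspace of complex codimension $l$.

Let $Q$ be the orthogonal projector onto the complement of that subspace. Since $\operatorname{Re}Q\succeq Q/2$, the matrix $\operatorname{Re}Q$ has $l$ eigenvalues at least $1/2$. By Anderson's inequality, given the preceding columns, $\delta_l$ stochastically dominates $\chi_l/\sqrt{2n}$, where $\chi_l$ is a chi variable with $l$ degrees of freedom. Its conditional moment of order $-1/2$ is thus $O((n/l)^{1/4})$. Multiplying these bounds and summing over the $\binom Np$ sets $\mathcal I$ proves (17).

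### A.2. Separation and conditioning

We use the gap estimate of [18]. If $E_0$ is real with $\|E_0\|\le1$, $0<\varrho<1$, and $\Gamma_0$ has independent $\mathcal N(0,1/N)$ entries, then $E_0+\varrho\Gamma_0$ has two eigenvalues within distance $t$ with probability at most $(N/\varrho)^{O(1)}t^c$. Here $c>0$ is absolute. After rescaling, this shows that w.h.p. the eigenvalues of $X$ are separated by some $\varrho_0=n^{-O(1)}\le1$.

The function $(s-z_j)R(s)$ is holomorphic for $|s-z_j|<\varrho_0$ and equals $\Pi_j$ at the center. The square root of its norm is subharmonic. Hence, for all $j$,

$$\|\Pi_j\|^{1/2}\le\varrho_0^{-2}\int_{|s|\le n^{O(1)}}\|R(s)\|^{1/2}\,d^2s .$$

The right side is $n^{O(1)}$ w.h.p., by (17) with $p=1$ and Markov's inequality.

Let $t$ be uniform on $[0,n^{-2}]$ and independent of $X$. The laws of $X$ and $X+tI$ are at total variation distance $O(1/n)$. Given $X$, the probability that $|\operatorname{Re}z_j+t|<n^{-4}$ for some $j$ is $O(1/n)$. This proves part (1).

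### A.3. The limiting distribution

We use the Hermitization lemma [19, Lemma 4.3]. Suppose that, for almost every $s$, the empirical singular value distribution of $sI-X$ converges in probability to a deterministic limit, and that the logarithm is uniformly integrable for these distributions in probability. Then the eigenvalue distribution converges in probability to a law determined by those limits.

By interlacing, the bounded rank term $E$ does not change the singular value limits. Uniform integrability at infinity follows from the singular value bounds at the start of this appendix. Near zero, apply (17) with $p=\lceil\varepsilon n\rceil$. W.h.p. the absolute logarithms of the $p$ smallest singular values sum to $O(n\varepsilon\log(1/\varepsilon))$, and all other singular values are at least $\varepsilon^{O(1)}$.

The limit is therefore the same as for $E=0$, namely the shifted circular law. This proves part (2).

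### A.4. The discrete potential

Fix a small $\varepsilon>0$, and put $p=\lceil\varepsilon n\rceil$ and $\delta=\sqrt\varepsilon/2$. By (17) and a union bound, w.h.p.

$$\log\varpi_p(s)\le O\big(n\varepsilon\log(1/\varepsilon)\big)$$

at every point of a $\varrho_0$-net of the disc $|s|\le9$ of polynomial size. For each unstable $z_j$, split $\sum_{i\ne j}\mathcal G(z_j,z_i)$ into three parts.

*Terms with $|z_i|>8$.* If there are $m'$ of them, Weyl's product inequality gives $8^{m'}\le n^{O(1)}4^{m'}$. So $m'=O(\log n)$. Each term is $O(\log n)$ by part (1).

*Terms with $|z_i|\le8$ and $|z_i-z_j|\le\delta$.* These occur only if $|z_j|\le9$, and by part (2) there are at most $p$ of them. Each is at most $\log(17/|z_i-z_j|)$. This expression is nonnegative for all $|z_i|\le8$, so we may enlarge the index set to exactly $p$ such eigenvalues other than $z_j$.

Let $s$ be a net point nearest to $z_j$. Then $|s-z_i|\le2|z_j-z_i|$ for $i\neq j$. Weyl's inequality for $R(s)$ bounds the sum by $p\log34+\log\varpi_p(s)$, which is at most $O(n\varepsilon\log(1/\varepsilon))$.

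*The remaining terms.* On these, $\mathcal G$ agrees with the truncated kernel

$$\mathcal G_\delta(s,z)=\frac12\log\left(1+\frac{4(\operatorname{Re}s)_+(\operatorname{Re}z)_+}{\max(|s-z|,\delta)^2}\right).$$

The functions $\mathcal G_\delta(s,\cdot)$ are uniformly bounded and equicontinuous on $|z|\le8$. They vanish in the left half-plane and are at most $\mathcal G(s,\cdot)$ in the right one. By part (2), this sum is at most $(\kappa+o(1))n$, uniformly in $j$.

Letting $\varepsilon$ tend to zero proves part (3). ∎

## Appendix B. The Exponent for a Centered State Matrix

Let $\sigma=0$. For fixed real parts, $\mathcal G(s,z)$ is a symmetric decreasing function of $\operatorname{Im}(s-z)$. The vertical sections of $\Omega$ are symmetric intervals, so $g$ attains its maximum at a real point $x\in[0,1]$. By reflection,

$$g(x)=\frac1\pi\int_{|z|\le1}\operatorname{sgn}(\operatorname{Re}z)\log\frac1{|x-z|}\,d^2z .$$

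Expanding the logarithm in a Fourier series in $\arg z$ gives

$$g(x)=\frac4\pi\sum_{l=1,3,5,\dots}\frac{(-1)^{(l-1)/2}}{l^2}\left(\frac{x^2}{l+2}+\frac{x^l-x^2}{2-l}\right)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j+1}x^{2j+1}}{(2j+1)^2(2j-1)}-x^2 .$$

Hence $g'(x)=\frac2\pi\big[1+(x+x^{-1})\arctan x\big]-2x$, which proves (5). Numerically, the maximum is attained at $x\approx0.7433$ and equals approximately $0.4487$.
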